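# Sharp Approximation Bounds for Neural Oscillators under Amplitude-Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zuev, Xia and Beer proved that a ReLU neural oscillator of width $w$ approximates an incrementally stable second-order system with Barron right-hand side with error $O(w^{-1/2})$. They left the lower bound open. In this study, the exact rate over all inputs of bounded amplitude is determined. For systems with $r$ degrees of freedom and $p$ inputs, the minimax error is of order $w^{-1/2-1/(2p)}$, with no logarithmic gap and with an exponent independent of $r$. The lower bound holds for arbitrary weights, an arbitrary state dimension and an arbitrary continuous readout. The matching construction uses auxiliary states, and these are shown to be necessary when $r>p+1$: with any fixed state dimension, the exponent is at most $1/2+1/(r+p-1)$. For a scalar input, the optimal error is therefore of order $1/w$, whereas the best exponent at fixed state dimension tends to $1/2$ as $r$ grows.

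*Keywords:* Neural oscillator, Lower approximation bounds, Stable dynamical system, Chattering input

## 1. Introduction

A neural oscillator encodes an input signal by a second-order neural ordinary differential equation (ODE) and decodes its state by a multilayer perceptron (MLP). Such models were introduced for learning long sequences (Rusch and Mishra, 2021), and they are universal for causal continuous operators (Lanthaler et al., 2023). Huang et al. (2025) derived quantitative approximation bounds, which were followed by generalization bounds (Huang et al., 2026). Related upper bounds are known for recurrent networks (Hanson and Raginsky, 2020) and semi-autonomous neural ODEs (Li et al., 2024; Jha and George, 2026).

Theorem 2 of Huang et al. (2025) concerns incrementally stable systems with Barron right-hand side. Its error is $O(w^{-1/2})$ in the width $w$ of the vector field, plus a similar readout term. Its proof uses the amplitude of the inputs and the stability constants, but no modulus of continuity, so it applies to all inputs of a given amplitude at once. Inserting the uniform approximation theorem of Ma et al. (2022) raises the exponent to $1/2+1/(4r+2p)$, where $r$ is the number of degrees of freedom and $p$ is the input dimension.

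Remark 13 of Huang et al. (2025) asks for a lower bound and explains why bounds for static networks do not supply one. Static lower bounds are well developed (Makovoz, 1996; Siegel and Xu, 2021; Siegel, 2023). However, an oscillator need not imitate the target vector field. It may use other coordinates, additional states and fast internal computation. Indeed, a fixed recurrent network can approximate a continuous function arbitrarily well by running longer (Abadie et al., 2026).

In this study, the question is answered for amplitude-bounded inputs. Section 2 gives the setting and informal statements. Section 3 gives the formal results, whose proofs are in the appendices. The main contributions are as follows.

1. Theorem 1 establishes the lower bound $w^{-1/2-1/(2p)}$ without any restriction on the weights, the state dimension or the continuous readout. The proof constructs two inputs that the target distinguishes and the oscillator does not.
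2. Theorem 2 establishes a trade-off between width and state dimension. At fixed state dimension, no exponent larger than $1/2$ is valid for all $r$, even when $p=1$.
3. Theorem 3 attains the rate of Theorem 1 for every system in the class. The state dependence of the target is carried entirely by biases, which auxiliary oscillators steer.

Several borrowed ideas are used.

- Chattering comes from relaxed control theory (Warga, 1972), and the sign-pattern count follows Bartlett et al. (1998).
- Lemma 3 adapts Sylvester's catalecticant rank bound. Radial functions were used as hard cases for ridge approximation by Konovalov et al. (2008).
- Lemma 4 extends the flow argument of Hanson and Raginsky (2020) and Huang et al. (2025).
- Lemma 5 combines variance reduction (Makovoz, 1996) with discrepancy theory, as in Ma et al. (2022).
- Lemma 6 stores a sequence in one real weight (Siegelmann and Sontag, 1994) and decodes it by sigma-delta modulation. It is modeled on exactly solvable chaos (Corron et al., 2010) and universal ODEs (Bournez and Pouly, 2020).

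**Notations:** $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell^1$-norm, and $\sigma(s)=\max(s,0)$. For $f(X)=\int e^{\mathrm i\omega\cdot X}d\mu(\omega)$, the spectral Barron norm (Barron, 1993) is $\|f\|_{\mathcal B}=\int(1+|\omega|)\,d|\mu|$. It bounds both $\sup|f|$ and the Lipschitz constant of $f$. Spheres carry their uniform probability measure. Positive constants $c$ and $C$ depend only on the dimensions $r,p,q$ and may change between occurrences.

## 2. Neural Oscillator

The neural oscillator is

$$x''=\Gamma(x,x',u),\qquad y(t)=\Pi[x(t),u(0),t],\qquad x(0)=x'(0)=0. \tag{1}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, $y(t)\in\mathbb R^q$, and $\Gamma$ is a ReLU network with one hidden layer of width $w$. The number $n$ is called the state dimension, and $z=(x,x')$. The readout $\Pi$ may be any continuous map, which includes MLPs of every size.

The target system is

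$$\hat x''=g(\hat x,\hat x',u),\qquad \hat y=h(\hat x),\qquad \hat x(0)=\hat x'(0)=0, \tag{2}$$

with $\hat x(t)\in\mathbb R^r$ and $\hat z=(\hat x,\hat x')$. Let $U=[-1,1]^p$ and $Z=[-2,2]^{2r}$. Let $\mathcal U$ be the set of all continuous inputs $u:[0,T]\to U$. Positive numbers $A$, $B$ and $L_h$ are fixed.

**Assumption 1:** Each component of $g$ satisfies $\|g_k\|_{\mathcal B}\le A$, and $h$ is $L_h$-Lipschitz.

**Assumption 2:** For every $u\in\mathcal U$, the solution $\hat z$ stays in $[-1,1]^{2r}$.

**Assumption 3:** The system is uniformly asymptotically incrementally stable on $Z$ with stability bound at most $B$. That is, if two solutions with the same input $u\in\mathcal U$ lie in $Z$ at distance $s$ at some instant, then their $k$th coordinates differ by at most $\beta_k(s,t)$ after a further time $t$. The functions $\beta_k$ are of class $\mathcal{KL}$ and satisfy

$$\int_0^\infty\sum_{k=1}^{2r}\partial_s\beta_k(0^+,t)\,dt\le B .$$

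These are the hypotheses of Theorem 2 of Huang et al. (2025), with normalized domains and the input set $\mathcal U$. That theorem also requires $h$ to be a Barron function, which holds for every hard example below.

**Setting 1:** Let $\mathcal S$ be the class of systems satisfying Assumptions 1 to 3. The error of an oscillator and the minimax error are

$$\varepsilon=\sup_{u\in\mathcal U}\ \sup_{t\in[0,T]}|y(t)-\hat y(t)|,\qquad E(w,n)=\sup_{(g,h)\in\mathcal S}\ \inf_{\Gamma,\Pi}\ \varepsilon .$$

The infimum is over oscillators of width at most $w$ and state dimension at most $n$. The value $n=\infty$ means that the state dimension is unrestricted.

**Informal Statement of Theorems 1 and 3:** *If $A$ and $B$ are not too small and $T\ge B$, then, for all large $w$,*

$$c\,L_hAB\,w^{-\frac12-\frac1{2p}}\le E(w,\infty)\le C\,L_hAB\,w^{-\frac12-\frac1{2p}}. \tag{3}$$

**Informal Statement of Theorem 2:** *For $r\ge2$ and every fixed $n$, the error $E(w,n)$ is at least of order $(w\ln w)^{-1/2-1/(r+p-1)}$.*

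## 3. Sharp Approximation Bounds of the Neural Oscillator

### 3.1. Lower Bounds

Lemma 1 constructs inputs that an oscillator cannot distinguish. Lemma 2 uses them to reduce a dynamical approximation problem to a static one, and Lemma 3 supplies a hard static function. The proofs for this subsection are in Appendix A.

Fix a smooth, compactly supported, 1-Lipschitz function $\chi$ with $\chi(s)=s$ on $[-20,20]$. In all lower bounds it is assumed that

$$A\ge6\|\chi\|_{\mathcal B},\qquad B\ge24r,\qquad T\ge1 .$$

**Lemma 1:** *Fix a system in $\mathcal S$ and an oscillator. Suppose that, for every $t\in[0,T]$ and $z\in\mathbb R^{2n}$, two finitely supported probability measures $\mu^\pm_{t,z}$ on $U$ satisfy*

$$\int\Gamma(z,u)\,d\mu^+_{t,z}(u)=\int\Gamma(z,u)\,d\mu^-_{t,z}(u).$$

*For each $N$, put $t_i=iT/N$. Then there are points $z_i$ and step inputs $u_N^\pm$, whose values on $[t_i,t_{i+1})$ have distribution $\mu^\pm_{t_i,z_i}$, such that the corresponding target outputs satisfy*

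$$\varepsilon\ge\tfrac12\limsup_{N\to\infty}|\hat y_N^+(T)-\hat y_N^-(T)|.$$

The hard systems have the form

$$\hat x_k''=-\kappa\chi(\hat x_k)-(1+\kappa)\chi(\hat x_k')+\phi_k\quad(1\le k\le r),\qquad \hat y=(L_h\chi(\hat x_r),0,\dots,0). \tag{4}$$

Their impulse response is $G(t)=\int_0^te^{-(t-s)-\kappa s}ds$. Put $G_T=\int_0^TG(t)\,dt$ and

$$V_z=\operatorname{span}\{1,\Gamma_1(z,\cdot),\dots,\Gamma_n(z,\cdot)\}.$$

Let $e_w(f)$ be the distance in $C(U)$ from $f$ to the one-hidden-layer ReLU networks of width $w$.

**Lemma 2:** *Let $24r/B\le\kappa\le1$, $\|f\|_{\mathcal B}\le A/2$ and $|f|\le\kappa/2$. The system (4) with $\phi_r=f(u)$ and all other $\phi_k=0$ belongs to $\mathcal S$. Every oscillator of width $w$ satisfies*

$$\varepsilon\ge L_hG_T\inf_z\operatorname{dist}_{C(U)}(f,V_z)\ge L_hG_T\,e_w(f), \tag{5}$$

*and $G_T\ge e^{-2}\min(T,1/\kappa)$.*

**Remark 1:** The bound (5) is exact up to two neurons. If $F$ is a network of width $w$, the oscillator $x''=-\kappa x-(1+\kappa)x'+F(u)$ with first output $L_hx$ has width $w+2$ and error at most $L_hG_T\sup_U|f-F|$. Thus, for these targets, extra states and deeper readouts save at most two neurons. Moreover, if $\Gamma$ is affine in $u$, as is the sine transform encoder of Huang et al. (2025), then $V_z$ contains only affine functions. For non-affine $f$, the error of such encoders on $\mathcal U$ does not tend to zero.

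**Lemma 3:** *Let $f_R(u)=R^{-1}\int_{S^{p-1}}\cos(Ra\cdot u)\,da$. For every $w\ge1$, there is $R\in[w^{1/p},Cw^{1/p}]$ such that $e_w(f_R)\ge c\,w^{-1/2-1/(2p)}$.*

**Theorem 1:** *For every $w\ge(AB)^p$,*

$$E(w,\infty)\ge c\,L_hA\min(T,B)\,w^{-\frac12-\frac1{2p}}.$$

When $n$ is small, a second obstruction appears. A rapidly switching input, even a scalar one, can hold $r-1$ coordinates of a suitable target at prescribed values. The oscillator must then reproduce a different function of $u$ at each held position.

**Theorem 2:** *Let $r\ge2$ and $d=r+p-1$. For $w\ge w_0(r,p)$ and $1\le n\le w^{p/d}$,*

$$E(w,n)\ge c\,L_h\,(nw\ln w)^{-\frac12-\frac1d}.$$

### 3.2. Matching Upper Bound

Lemma 4 shows that stability tolerates errors that are small on average. Lemma 5 moves the state dependence of $g$ into biases. Lemmas 6 and 7 compute each bias with a bounded number of neurons. The proofs for this subsection are in Appendix B. The *size* of an oscillator is the largest of its width, its state dimension and the number of nonzero parameters of $\Gamma$.

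**Lemma 4:** *For every $\eta>0$, there is $\tau_0>0$, depending only on $\eta,A,B,r$, with the following property. Take a system in $\mathcal S$, an input $u\in\mathcal U$, and a $C^1$ path $z=(x,x'):[0,t_1]\to[-\frac32,\frac32]^{2r}$ with $z(0)=0$ and $t_1\le T$. Suppose that, for some $0<\tau\le\tau_0$,*

$$\int_I|x''-g(z,u)|\,dt\le\eta\tau$$

*for every interval $I\subset[0,t_1]$ of length at most $\tau$. Then $|z-\hat z|\le2B\eta$ on $[0,t_1]$.*

**Lemma 5:** *Let $f:\mathbb R^{2r+p}\to\mathbb R$ satisfy $\|f\|_{\mathcal B}\le A$, and let $w\ge2$. There is a one-hidden-layer ReLU network $\Gamma_0(u,b)$, with at most $Cw$ inputs, neurons and nonzero parameters, such that for every $z\in Z$ some vector $b$ satisfies*

$$\sup_{u\in U}|f(z,u)-\Gamma_0(u,b)|\le CA\,w^{-\frac12-\frac1{2p}}.$$

**Lemma 6:** *For every bounded Lipschitz function $\zeta:[0,\infty)\to\mathbb R$ and every $\delta>0$, there is an input-free oscillator with $n=4$ and absolutely bounded size such that $|\zeta(0)+x_4(t)-\zeta(t)|\le\delta$ for all $t\ge0$.*

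**Lemma 7:** *Let $\Psi:\mathbb R^m\to\mathbb R$ be Lipschitz, let $\Omega\ni0$ be compact, and let $L,\delta>0$. There is an oscillator of size at most $Cm$ with a state $x_*$ such that*

$$|\Psi(0)+x_*(t)-\Psi(s(t))|\le\delta\quad\text{on }[0,t_1]$$

*for every $t_1$ and every $L$-Lipschitz input $s:[0,t_1]\to\Omega$ with $s(0)=0$.*

**Theorem 3:** *For every system in $\mathcal S$ and every $w\ge w_1(r,p,q,A,B)$, there is an oscillator of size at most $w$, with an affine readout, such that*

$$\varepsilon\le C\,L_hAB\,w^{-\frac12-\frac1{2p}}.$$

*Neither $C$ nor $w_1$ depends on $T$.*

**Remark 2:** Theorems 1 and 3 give Eq. (3), so the factors $L_h$, $A$ and $B$ are sharp as well. An affine readout is a ReLU MLP of width $2q$. Hence no separate readout error term is needed.

**Remark 3:** Lemma 5 can be applied with all $2r+p$ variables, after rescaling, in the role of $u$. This recovers the rate of Ma et al. (2022). Lemma 4 and the choice $\Pi=h$ then give $E(w,r)=O(w^{-1/2-1/(4r+2p)})$. For fixed $n\ge r\ge2$, the optimal exponent therefore lies between

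$$\frac12+\frac1{4r+2p}\qquad\text{and}\qquad\frac12+\frac1{r+p-1}.$$

If $r>p+1$, both numbers are smaller than $1/2+1/(2p)$. In that case, Theorem 2 shows that the rate (3) requires $n$ to grow as a positive power of $w$.

Huang et al. (2025) state their theorem for a compact input set $K$, although their network does not depend on the modulus of continuity of $K$. The next result describes what happens when it may.

**Corollary 1:** *(a) Let $P(w)$ be any function, and let $\rho_w\in(0,1]$ tend to zero arbitrarily slowly. There is one compact set $K\subset\mathcal U$ on which the bound of Theorem 1 holds, with the additional factor $\rho_w/2$, for all oscillators with ReLU MLP readout whose state dimension, readout width and depth, and parameter magnitudes are at most $P(w)$.*

*(b) For every compact $K\subset\mathcal U$ and every system in $\mathcal S$, oscillators of size at most $C$ with affine readout achieve arbitrarily small error on $K$.*

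**Remark 4:** By part (b), no lower bound in terms of width alone exists on a fixed compact set. Such a bound must either be uniform over $\mathcal U$, as in Theorem 1, or restrict the oscillator further, as in part (a).

**Remark 5:** Theorem 3 is an existence result. Its weights are large, and some of them encode infinite sign sequences. Nothing is claimed about training, rounding or time discretization. The constants in all three theorems may grow or decay rapidly with the dimensions.

## 4. Conclusions

For incrementally stable Barron systems under amplitude-bounded inputs, the optimal error of ReLU neural oscillators is of order $w^{-1/2-1/(2p)}$. Auxiliary states can take over the dependence of the vector field on the state, which moves at bounded speed. They cannot take over its dependence on the input, which may switch faster than any internal dynamics. At fixed state dimension, the exponent $1/2$ of Huang et al. (2025) can be improved only by a term of order $1/(r+p)$. The exact value of that term remains open, as does the attainability of Eq. (3) with polynomially bounded weights.

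## Appendix A. Proofs for Section 3.1

### A.1. Proof of Lemma 1

**Proof:** Put $F(z,u)=(x',\Gamma(z,u))$ and $\tau=T/N$. Let $\bar F(t,z)$ be the common mean of $F(z,\cdot)$ under $\mu^\pm_{t,z}$. Define $z_0=0$ and $z_{i+1}=z_i+\tau\bar F(t_i,z_i)$. On $[t_i,t_{i+1})$, let $u_N^\pm$ visit each atom of $\mu^\pm_{t_i,z_i}$ for a time proportional to its mass. Let $z^\pm_N$ be the resulting oscillator trajectories.

The field $F$ has a global Lipschitz constant $\Lambda$. Hence all trajectories with $U$-valued inputs stay in one bounded set on $[0,T]$, and their speeds have a common bound $\Lambda'$. By construction,

$$z_N^\pm(t_{i+1})-z_{i+1}=z_N^\pm(t_i)-z_i+\int_{t_i}^{t_{i+1}}\left[F(z_N^\pm,u_N^\pm)-F(z_i,u_N^\pm)\right]dt .$$

Thus $d_i=|z_N^\pm(t_i)-z_i|$ satisfies $d_{i+1}\le d_i+\Lambda\tau(d_i+\Lambda'\tau)$, which gives $d_N\le\Lambda'\tau e^{\Lambda T}$. No regularity of $\bar F$ is used. It follows that $|z_N^+(T)-z_N^-(T)|\to0$.

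Each $u_N^\pm$ is an $L^1$-limit of inputs in $\mathcal U$ with $u(0)=0$. By Grönwall's inequality, the states of both systems converge uniformly along this limit. Therefore

$$|\Pi[x_N^\pm(T),0,T]-\hat y_N^\pm(T)|\le\varepsilon .$$

The claim follows because $\Pi$ is uniformly continuous on bounded sets. ∎

### A.2. Proof of Lemma 2

**Proof:** Consider first the scalar linear equation $x''+(1+\kappa)x'+\kappa x=\phi$. With $v=x+x'$, it reads

$$v'=-\kappa v+\phi,\qquad x'=-x+v. \tag{A.1}$$

If $|\phi|\le\kappa/2$ and the initial data vanish, then $|v|,|x|\le1/2$ and $|x'|\le1$. If $\phi=0$, then $x(t)=e^{-t}x(0)+G(t)v(0)$, where $G(t)\le2e^{-\kappa t/2}$. In that case, $|x(t)|$ and $|x'(t)|$ are at most $6e^{-\kappa t/2}|(x(0),x'(0))|$.

Solutions starting in $Z$ consequently stay in $[-20,20]^{2r}$, where $\chi$ is the identity. Assumptions 2 and 3 hold with $\beta_k(s,t)=6se^{-\kappa t/2}$, whose stability bound is $24r/\kappa\le B$. Assumption 1 follows from $3\|\chi\|_{\mathcal B}+A/2\le A$. Integrating $G(t)\ge e^{-\kappa t}(1-e^{-t})$ up to $\min(T,1/\kappa)\ge1$ gives the bound on $G_T$.

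Let $\delta=\inf_z\operatorname{dist}(f,V_z)$, and assume $\delta>0$. By the Hahn–Banach and Riesz theorems, for each $z$ there is a signed measure of total variation 2 that annihilates $V_z$ and integrates $f$ to at least $2\delta$. Since $1\in V_z$, its Jordan parts $\nu_z^\pm$ are probability measures. Carathéodory's theorem makes them finitely supported without changing their integrals on $V_z+\mathbb Rf$. Thus

$$\int\Gamma(z,\cdot)\,d(\nu_z^+-\nu_z^-)=0,\qquad\int f\,d(\nu_z^+-\nu_z^-)\ge2\delta. \tag{A.2}$$

Apply Lemma 1 with $\mu^\pm_{t,z}=\nu_z^\pm$. Since $G$ is nonnegative and Lipschitz,

$$\hat x_r^+(T)-\hat x_r^-(T)=\int_0^TG(T-t)\left[f(u_N^+)-f(u_N^-)\right]dt\ge2\delta G_T-O(1/N).$$

This proves the first inequality in (5). For fixed $z$, all components of $\Gamma(z,\cdot)$ share the same $w$ neurons. Every element of $V_z$ is therefore a network of width $w$, which proves the second inequality. ∎

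### A.3. Proof of Lemma 3

**Proof:** For $p=1$, a network of width $w$ is affine on a subinterval of $U$ of length $2/(w+1)$. For $R=2\pi(w+1)$, this interval contains three consecutive extrema of $\cos(Ru)/R$. The error is thus at least $1/R$.

Let $p\ge2$. A linear map $H$ from functions to matrices is constructed so that each neuron has bounded rank, while $H(f_R)$ is far from every matrix of low rank.

*Step 1: classical formulas.* Put $\lambda=2p$ and $\mathbb S=S^{2\lambda+1}$. Regard $S=S^{p-1}$ as the subsphere of $\mathbb S$ in the first $p$ coordinates, and lift functions on $U$ to $\mathbb S$ through these coordinates. Let $C_l^\lambda$ and $J_l$ denote the Gegenbauer polynomials and Bessel functions. The identities used for them are in Olver et al. (2010, Chapters 10 and 18).

For a spherical harmonic $Y$ of degree $l$ on $\mathbb S$, the Funk–Hecke formula states that

$$\int_{\mathbb S}\varphi(a\cdot X)Y(X)\,dX=\gamma_l(\varphi)Y(a),\qquad \gamma_l(\varphi)=c_\lambda\int_{-1}^1\varphi(t)\frac{C_l^\lambda(t)}{C_l^\lambda(1)}(1-t^2)^{\lambda-\frac12}dt,$$

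where $c_\lambda$ normalizes the weight. Let $l\ge2$ be even. Gegenbauer's integral gives the first formula below. Rodrigues' formula and two integrations by parts give the second:

$$\gamma_l(\cos R\,\cdot)=\lambda!\,(2/R)^\lambda\,\mathrm i^lJ_{l+\lambda}(R),\qquad P(l)\,\gamma_l(\sigma(\cdot-b))=c(b)\,C_{l-2}^{\lambda+2}(b). \tag{A.3}$$

Here $c(b)$ is a constant multiple of $\sigma(1-b^2)^{\lambda+3/2}$, and

$$P(l)=C_{l-2}^{\lambda+2}(1)=\frac{(l-1)\,l\cdots(l+2\lambda+1)}{(2\lambda+3)!}.$$

*Step 2: an extension operator.* Let $\mathcal Q_k$ be the space of homogeneous polynomials of degree $k$ restricted to $S$. Let $Q_1,\dots,Q_D$ be an orthonormal basis. Then $D\ge ck^{p-1}$, and rotation invariance gives $\sum_\alpha Q_\alpha^2=D$.

The reproducing kernel of the harmonics of degree $l$ on $\mathbb S$ is $\mathcal Z_l=\frac{l+\lambda}{\lambda}C_l^\lambda$. Let $T_l$ be the operator on $L^2(S)$ with kernel $\mathcal Z_l(a\cdot a')$, and put $\nu=p/2-1$. By the Gegenbauer connection formula, its eigenvalue on harmonics of degree $l-2j$ on $S$ is

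$$\frac{l+\lambda}{\lambda}\,\frac{(\lambda-\nu)_j\,(\lambda)_{l-j}}{j!\,(\nu+1)_{l-j}},$$

where $(\cdot)_j$ is the rising factorial.

Take an even $l\in[4k,8k]$. The space $\mathcal Q_{2k}$ consists of the harmonics of even degree at most $2k$. For these degrees, $j$ and $l-j$ lie in $[k,5k]$, so the eigenvalue is at least $ck^{2\lambda-p+1}$. For $Q\in\mathcal Q_{2k}$, define

$$Y_lQ(X)=\int_S\mathcal Z_l(X\cdot a)\,(T_l^{-1}Q)(a)\,da .$$

This is a harmonic of degree $l$ on $\mathbb S$ that equals $Q$ on $S$. The reproducing property gives

$$\|Y_lQ\|_2^2=\langle T_l^{-1}Q,Q\rangle\le Ck^{p-1-2\lambda}\|Q\|_2^2. \tag{A.4}$$

*Step 3: the matrix.* For $0\le i,j<k$, write $l=4k+2i+2j$ and set

$$H(F)_{(i,\alpha),(j,\beta)}=\frac{P(l)}{P(8k)}\int_{\mathbb S}F\;Y_l(Q_\alpha Q_\beta).$$

Let $F_l$ be the component of $F$ of degree $l$. By (A.4), the functional $Q\mapsto\int F\,Y_lQ$ on $\mathcal Q_{2k}$ is represented by some $\psi_l\in L^2(S)$ with $\|\psi_l\|_2^2\le Ck^{p-1-2\lambda}\|F_l\|_2^2$. Bessel's inequality gives

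$$\sum_{\alpha,\beta}\Big(\int_S\psi_lQ_\alpha Q_\beta\Big)^2\le\sum_\alpha\int_S\psi_l^2Q_\alpha^2=D\|\psi_l\|_2^2 .$$

Each $l$ occurs for at most $k$ pairs $(i,j)$. The Frobenius norm therefore satisfies

$$\|H(F)\|_{\rm F}^2\le CkD\,k^{p-1-2\lambda}\sup_U|F|^2. \tag{A.5}$$

If $F(u)=\varphi(a\cdot u)$ with $a\in S$, the Funk–Hecke formula gives

$$H(F)=\Big[\tfrac{P(l)}{P(8k)}\gamma_l(\varphi)\Big]_{i,j}\otimes\big[Q_\alpha(a)Q_\beta(a)\big]_{\alpha,\beta}. \tag{A.6}$$

The sequence $C_l^{\lambda+2}(b)$ has the rational generating function $(1-2bs+s^2)^{-\lambda-2}$. It obeys a linear recurrence of order $2\lambda+4$ with constant coefficients, so its Hankel matrix has rank at most $2\lambda+4$. Constants are annihilated by $H$. By (A.3) and (A.6), every network $F$ of width $w$ satisfies

$$\operatorname{rank}H(F)\le(2\lambda+4)w .$$

*Step 4: the target.* Take $R=8k$. Averaging (A.6) over $a$ gives

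$$H(f_R)=\pm\lambda!\,2^\lambda R^{-\lambda-1}\,M\otimes I_D,\qquad M_{ij}=\frac{P(l)}{P(8k)}\,\mathrm i^{l+\lambda}J_{l+\lambda}(R).$$

The numbers $\mathrm i^mJ_m(R)$ are the Fourier coefficients of the unimodular function $e^{\mathrm iR\cos\theta}$. Hence the matrix $[\mathrm i^{l+\lambda}J_{l+\lambda}(R)]_{i,j}$ has operator norm at most 1. Entrywise multiplication by $i^aj^b$ increases the operator norm by a factor of at most $k^{a+b}$. Since $P(4k+2i+2j)$ has nonnegative coefficients as a polynomial in $(i,j)$, it follows that $\|M\|_{\rm op}\le1$.

The addition formula $\sum_{m\in\mathbb Z}J_m(R)^2e^{\mathrm im\theta}=J_0(2R\sin\frac\theta2)$ yields, as $R\to\infty$,

$$\sum_{m\text{ even}}J_m(R)^2e^{\mathrm ims/R}=\tfrac12J_0\big(2R\sin\tfrac s{2R}\big)+\tfrac12J_0\big(2R\cos\tfrac s{2R}\big)\longrightarrow\tfrac12J_0(s).$$

By Lévy's continuity theorem, $\sum_{m\text{ even}}J_m(R)^2\delta_{m/R}$ converges weakly to half the arcsine law on $[-1,1]$. Its mass on $[0.65,0.7]$ therefore has a positive limit. Every even $l\in[5k,6k-2]$ occurs for at least $k/2$ pairs $(i,j)$, the number $\lambda$ is even, and $P(l)/P(8k)\ge c$. Consequently, $\|M\|_{\rm F}^2\ge ck$ for all large $k$.

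Let $H'$ be any matrix of rank at most $(2\lambda+4)w$. Projection onto the orthogonal complement of its column space gives

$$\|M\otimes I_D-H'\|_{\rm F}^2\ge D\|M\|_{\rm F}^2-(2\lambda+4)w\ge ckD,$$

provided that $k=\lceil Cw^{1/p}\rceil$ with $C$ large enough. Applying (A.5) to $f_R-F$ now gives $\sup_U|f_R-F|^2\ge ck^{-p-1}$. ∎

### A.4. Proof of Theorem 1

**Proof:** Take $R\ge w^{1/p}\ge AB$ from Lemma 3. Put $\kappa=24r/B$ and $f=Af_R/4$. Then $\|f\|_{\mathcal B}\le A(1+R)/(4R)\le A/2$ and $|f|\le A/(4R)\le\kappa/2$. Lemmas 2 and 3 give the result. ∎

### A.5. Proof of Theorem 2

**Proof:** *Step 1: the targets.* Let $U_0=[0,1]^p$, and choose $2(r-1)$ distinct points $u_k^\pm\in U\setminus U_0$. Choose a smooth, compactly supported map $\phi:\mathbb R^p\to\mathbb R^{r-1}$ that vanishes on $U_0$ and satisfies

$$\|\phi_k\|_{\mathcal B}\le\tfrac14,\qquad\phi(u_k^\pm)=\pm c_0\mathbf e_k$$

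for some $c_0>0$. Every vector of $\ell^1$-norm at most $c_0$ is the mean of $\phi$ under a probability measure on the points $u_k^\pm$.

Write $\bar x=(\hat x_1,\dots,\hat x_{r-1})$. Consider (4) with $\kappa=1$, the forces $\phi_k(u)$ for $k<r$, and the force $\phi_r=f(\bar x,u)$, where $\|f\|_{\mathcal B}\le1/4$. As in A.2, the cutoff is inactive and Assumptions 1 and 2 hold.

For an initial difference of size $s$, the free response in each coordinate is at most $(1+2t)e^{-t}s\le2se^{-t/2}$. The last force differs by at most $\frac12se^{-t/2}$. By (A.1), this adds at most $3se^{-t/2}$ to each response. Assumption 3 thus holds with $\beta_k=6se^{-t/2}$.

*Step 2: holding the state.* Fix a smooth function $\psi$ with $\psi(0)=\psi'(0)=0$ and $\psi=1$ on $[\frac12,\infty)$. There is $c_1>0$ such that, for every $\xi\in[0,c_1]^{r-1}$ and $t\ge0$, some probability measure $\pi_t$ on the points $u_k^\pm$ satisfies

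$$\int\phi\,d\pi_t=2\xi\,(\psi''+2\psi'+\psi)(t).$$

Fix such a $\xi$, and put $\delta(\xi)=\inf_z\operatorname{dist}_{C(U_0)}(f(\xi,\cdot),V_z)$. If $\delta(\xi)>0$, take measures $\nu_z^\pm$ on $U_0$ satisfying (A.2) for $f(\xi,\cdot)$. Apply Lemma 1 with

$$\mu^\pm_{t,z}=\tfrac12\pi_t+\tfrac12\nu_z^+\quad(t<\tfrac12),\qquad\mu^\pm_{t,z}=\tfrac12\pi_t+\tfrac12\nu_z^\pm\quad(t\ge\tfrac12).$$

The mean of $\phi(u_N^\pm)$ on $[t_i,t_{i+1})$ is $\xi(\psi''+2\psi'+\psi)(t_i)$. Hence $\bar x_N^\pm\to\xi\psi$ uniformly. The contributions of $\pi_t$ and of the times $t<1/2$ to $\hat x_r^+(T)-\hat x_r^-(T)$ cancel in the limit. Therefore

$$\hat x_r^+(T)-\hat x_r^-(T)\ge\delta(\xi)\int_{1/2}^TG(T-t)\,dt-o(1).$$

Since $T\ge1$, it follows that

$$\varepsilon\ge c_2L_h\,\delta(\xi)\quad\text{for every }\xi\in[0,c_1]^{r-1}. \tag{A.7}$$

*Step 3: counting.* For an integer $R$, consider the grid of $R^d$ points

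$$(\xi,u)\in\tfrac{c_1}R\{0,\dots,R-1\}^{r-1}\times\tfrac1R\{0,\dots,R-1\}^p .$$

Any sign pattern on this grid has a discrete Fourier interpolant with frequencies of size at most $CR$. Its coefficients have $\ell^2$-norm 1, and hence $\ell^1$-norm at most $R^{d/2}$. Scaling its real part gives a function $f$ with $\|f\|_{\mathcal B}\le1/4$ that takes the prescribed signs with magnitude $c_3R^{-1-d/2}$.

Suppose that $E(w,n)<c_2c_3L_hR^{-1-d/2}$. By (A.7), every sign pattern is then realized by the numbers

$$\theta_\xi\cdot\big(1,\Gamma(z_\xi,u)\big),$$

for one network $\Gamma$ and suitable vectors $z_\xi\in\mathbb R^{2n}$, $\theta_\xi\in\mathbb R^{n+1}$. Altogether, these objects have $m\le Cn(w+R^{r-1})$ real parameters.

Any $M$ polynomials of degree at most 4 in $m$ variables have at most $(CM)^m$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Pollack and Roy, 1993). The $wR^d$ preactivations on the grid have degree at most 2 in the parameters. Once their signs are fixed, the $R^d$ outputs have degree at most 4. Thus $2^{R^d}\le(CwR^d)^{2m}$, which implies

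$$R^d\le C_0\,n\,(w+R^{r-1})\ln(wR). \tag{A.8}$$

Choose $R=\lceil(9C_0nw\ln w)^{1/d}\rceil$. For large $w$, one has $\ln(wR)\le3\ln w$, so the first term in (A.8) is at most $R^d/3$. Since $n\le w^{p/d}$,

$$R^p/n\ge w^{(p/d)^2}\ge9C_0\ln w$$

for large $w$, so the second term is also at most $R^d/3$. This contradiction proves $E(w,n)\ge c_2c_3L_hR^{-1-d/2}$. ∎

## Appendix B. Proofs for Section 3.2

An affine term costs two neurons, because $s=\sigma(s)-\sigma(-s)$. Oscillators whose inputs are affine functions of each other's positions and velocities together form one oscillator of the form (1).

The filter $\mathcal F_\alpha\phi$ is the solution of $v''+2\alpha v'+\alpha^2v=\alpha^2\phi$ with zero initial data. Its kernel $\alpha^2te^{-\alpha t}$ is a probability density with mean $2/\alpha$ and total variation $2\alpha/e$. Hence, with suprema over $[0,t]$,

$$|\mathcal F_\alpha\phi(t)|\le\sup|\phi|,\qquad|\mathcal F_\alpha\phi(t)|\le\alpha\sup_s\Big|\int_0^s\phi\Big|,\qquad|\mathcal F_\alpha\phi(t)-\phi(t)|\le\frac{2L}\alpha. \tag{B.1}$$

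The last bound requires $\phi$ to be $L$-Lipschitz with $\phi(0)=0$.

### B.1. Proof of Lemma 4

**Proof:** Extend $d=x''-g(z,u)$ by zero after $t_1$. Let $\bar d$ equal the mean of $d$ on each interval $[i\tau,(i+1)\tau)$, and put $D(t)=\int_0^t(d-\bar d)$. Then $|\bar d|\le\eta$ and $|D|\le2\eta\tau$.

For small $\tau$, the path $\tilde z=(x,x'-D)$ lies in the interior of $Z$. Almost everywhere, it solves the first-order form of (2) up to a defect of size at most

$$\eta'=\eta+2\eta\tau(1+\sqrt rA).$$

Let $\varphi_{t,s}$ be the target flow from time $s$ to time $t$. The function $\Xi(s)=\varphi_{t,s}(\tilde z(s))$ is Lipschitz. For almost every $s$, as $a\downarrow0$, the points $\tilde z(s)$ and $\varphi_{s,s-a}(\tilde z(s-a))$ lie in $Z$ at distance at most $a\eta'+o(a)$. Their images under $\varphi_{t,s}$ are $\Xi(s)$ and $\Xi(s-a)$. Assumption 3 therefore gives

$$|\Xi'(s)|\le\eta'\sum_k\partial_1\beta_k(0^+,t-s).$$

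Integration yields $|\tilde z(t)-\hat z(t)|=|\Xi(t)-\Xi(0)|\le B\eta'$. Thus $|z-\hat z|\le B\eta'+2\eta\tau\le2B\eta$ for small $\tau$. ∎

### B.2. Proof of Lemma 5

**Proof:** Normalize $\|f\|_{\mathcal B}=1$, and first let $p\ge2$.

*Step 1: common directions.* The Fourier representation gives

$$f(z,u)=\mathbb E\,\varphi(z,a\cdot u),\qquad\varphi(z,t)=\frac{\cos(\omega_1\cdot z+|\omega_2|t+\vartheta)}{1+|\omega|}.$$

Here $\omega=(\omega_1,\omega_2)$ and $\vartheta$ are random, and $a$ is a unit vector with $\omega_2=|\omega_2|a$. Round $a$ to a point $\tilde a$ of a net of $S^{p-1}$ with at most $w$ points and mesh $Cw^{-1/(p-1)}$.

The difference $\varphi(z,a\cdot u)-\varphi(z,\tilde a\cdot u)$ is $C$-Lipschitz and bounded by $Cw^{-1/(p-1)}$ on $Z\times U$. Replace its expectation by the mean of $w$ independent samples. By Hoeffding's inequality and a union bound over a $1/w$-net of $Z\times U$, some sample has uniform error at most

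$$Cw^{-\frac12-\frac1{p-1}}\sqrt{\ln w}+C/w\le Cw^{-\frac12-\frac1{2p}}.$$

In $\mathbb E\,\varphi(z,\tilde a\cdot u)$, split the contribution of each net point $a'$ into $\lceil w\,\mathbb P(\tilde a=a')\rceil$ equal parts. Up to the above error, $f$ then equals

$$\frac1w\sum_{j=1}^N\psi_j(z,a_j\cdot u),\qquad N\le4w .$$

The unit vectors $a_j$ are independent of $z$, and each $\psi_j(z,\cdot)$ is 1-Lipschitz.

*Step 2: one threshold per direction.* Fix $z$ and put $\varrho=\sqrt p$. On $[-\varrho,\varrho]$, the function

$$F_j(t)=\frac{\psi_j(z,t)-\psi_j(z,-\varrho)+t+\varrho}{4\varrho}$$

is nondecreasing with values in $[0,1]$. Extend it to a 1-Lipschitz distribution function on $\mathbb R$. It is claimed that there are numbers $b_j$ with

$$\Big|\sum_{j=1}^N\big[\mathbf 1\{a_j\cdot u\ge b_j\}-F_j(a_j\cdot u)\big]\Big|\le CN^{\frac12-\frac1{2p}}\quad\text{for all }u\in\mathbb R^p. \tag{B.2}$$

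The following theorem of Matoušek (1995) is used. Let $p>1$, and suppose that a set system on $M$ points induces at most $Cm^p$ subsets on any $m$ points. Then some $\pm1$ coloring has sum $O(M^{1/2-1/(2p)})$ in absolute value on every set.

Start with $2^s\ge N$ equally spaced quantiles of each $F_j$ as thresholds, each of weight $2^{-s}$. The weighted sum of indicators then has total error at most 1. When each index $j$ has $2^i$ thresholds, pair the thresholds of the same index. Each $u$ determines two sets of pairs: those whose first threshold is at most $a_j\cdot u$, and those whose second threshold is at most $a_j\cdot u$. An arrangement of $m$ hyperplanes in $\mathbb R^p$ has at most $Cm^p$ faces, so the theorem applies to this set system.

Keep the first member of each pair colored $+1$ and the second member of each pair colored $-1$, and double the weights. The weighted sum changes uniformly by at most $C2^{-i}(2^iN)^{1/2-1/(2p)}$. Summing over $i\ge1$ proves (B.2).

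For $p=1$, take $N=w$, $a_j=1$ and $\psi_j=f$. All $F_j$ coincide, and their $w$ equally spaced quantiles give (B.2) directly.

*Step 3: ReLU neurons.* Choose a unit vector $v$ with $a_j\cdot v\ne0$ for all $j$. Average (B.2) over the points $u+sv$ with $|s|\le1/N$. The sum of the $F_j$ changes by at most 1. Each indicator becomes $\rho_j(a_j\cdot u-b_j)$, where

$$\rho_j(t)=\frac{\sigma(t+\delta_j)-\sigma(t-\delta_j)}{2\delta_j},\qquad\delta_j=\frac{|a_j\cdot v|}N .$$

The required network is

$$\Gamma_0(u,b)=b_0+\frac1w\sum_{j=1}^N\big[4\varrho\,\rho_j(a_j\cdot u-b_j)-a_j\cdot u\big],$$

in which only the inputs $b_0,\dots,b_N$ depend on $z$. ∎

### B.3. Proof of Lemma 6

**Proof:** With zero initial data, the equations

$$x_1''=1-x_1,\qquad x_2''=6\sigma(x_1')-9x_2$$

give $x_1'=\sin t$ and $x_2=\sigma(\sin t)^3$. Each pulse of $x_2$ has integral $4/3$. For arbitrary signs $\epsilon_0,\epsilon_1,\dots$, define

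$$W(t)=\epsilon_ix_2(t)\ \text{ on }[2\pi i,2\pi(i+1)),\qquad X(t)=\frac12\int_0^\infty e^{-|t-s|}W(s)\,ds .$$

Then $X''=X-W$ and $X'(0)=X(0)=:X_0$.

Let $t\in[2\pi i,2\pi i+\pi]$. Under the normalized $i$th pulse, the mean of $|t-s|$ is at most $\pi/2$. All other pulses are at distance at least $\pi$ from $t$. Jensen's inequality gives

$$\epsilon_iX(t)\ge\tfrac23e^{-\pi/2}-e^{-\pi}>\tfrac1{12}.$$

Since $0\le x_2\le1$ and $x_2$ vanishes outside these intervals,

$$W=\sigma(12X+x_2)-\sigma(12X-x_2)-x_2\quad\text{for all }t\ge0. \tag{B.3}$$

The function $x_3=X-X_0(1+x_1')$ has zero initial data and satisfies $x_3''=X-W+X_0x_1'$. By (B.3), the right side is a one-hidden-layer network in $(x_1',x_2,x_3)$. By uniqueness, this oscillator generates $W$ exactly. Rescaling time gives $W(\omega t)$ with the same size, for any $\omega>0$.

Assume without loss of generality that $\zeta(0)=0$, $|\zeta|\le M$, and $\zeta$ is $L$-Lipschitz. Put $\phi(t)=\frac{3\pi}2MW(\omega t)$. The mean of $\phi$ on its $i$th period is $\epsilon_iM$. Choose $\epsilon_i=-1$ if $\int_0^{2\pi i/\omega}(\phi-\zeta)\ge0$, and $\epsilon_i=1$ otherwise.

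By induction, this integral has magnitude at most $4\pi M/\omega$ for every $i$. Hence $|\int_0^t(\phi-\zeta)|\le8\pi M/\omega$ for all $t$. For $x_4=\mathcal F_\alpha\phi$, Eq. (B.1) gives

$$|x_4-\zeta|\le8\pi M\alpha/\omega+2L/\alpha .$$

Choosing first $\alpha$ and then $\omega$ large completes the proof. ∎

### B.4. Proof of Lemma 7

**Proof:** Assume $\Psi(0)=0$. Choose a constant $M_0$ and a nonzero, continuous, compactly supported function $\Psi_+\ge0$ that equals $\Psi+M_0$ near $\Omega$. Convolve $\Psi_+$ with the normalized bump $\sigma(\rho-|\cdot|_1)$. For small $\rho$, this shows that $\Psi(s)$ is within $\delta$ on $\Omega$ of

$$\int\Theta(s,\zeta)\,d\mu(\zeta),\qquad\Theta(s,\zeta)=M_1\,\sigma(\rho-|s-\zeta|_1)-M_0 .$$

Here $M_1>0$ is a constant, and $\mu$ is the probability measure proportional to $\Psi_+$.

The function $\Theta$ is bounded and Lipschitz. Thus $\mu$ can be replaced first by a finitely supported measure, and then by the time distribution of a 1-periodic piecewise linear curve $\zeta(\theta)$ that rests at the atoms. This can be done so that $\bar\Theta(s)=\int_0^1\Theta(s,\zeta(\theta))\,d\theta$ is within $2\delta$ of $\Psi$ on $\Omega$.

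Choose $\alpha$ with $|\mathcal F_\alpha[\Psi(s)]-\Psi(s)|\le\delta$ for all admissible inputs $s$. Consider the difference

$$\Theta(s(t),\zeta(\omega t))-\bar\Theta(s(t)).$$

Freezing $s$ at the start of each period of length $1/\omega$ changes it by $O(1/\omega)$. The frozen difference is bounded and has integral zero over each period, so its primitive is also $O(1/\omega)$. By (B.1), for large $\omega$, the function $\mathcal F_\alpha[\Theta(s,\zeta(\omega\cdot))]$ is within $4\delta$ of $\Psi(s)$, uniformly in $s$ and $t_1$.

It remains to realize this function. Use $m$ copies of Lemma 6 to generate an approximation $\tilde\zeta(t)$ of $\zeta(\omega t)$. The function $\ell(t)=|s(t)-\zeta(\omega t)|_1$ is uniformly Lipschitz, and $\ell(0)=|\zeta(0)|_1$ is independent of the input. Put

$$\tilde\ell=\ell(0)+\mathcal F_{\alpha'}\big[\,|s-\tilde\zeta|_1-\ell(0)\big],\qquad x_*=\mathcal F_\alpha\big[M_1\sigma(\rho-\tilde\ell)-M_0\big].$$

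For accurate generators and large $\alpha'$, Eq. (B.1) gives $|\tilde\ell-\ell|\le\delta/M_1$. The total error is at most $5\delta$, and the size is at most $Cm$. Replacing $\delta$ by $\delta/5$ completes the proof. ∎

### B.5. Proof of Theorem 3

**Proof:** It suffices to construct an oscillator of size $Cw$ and then rescale $w$. Lemma 5, applied to each component of $g$, gives a network $\Gamma_0(u,b)$ with values in $\mathbb R^r$ and accuracy $\eta=CAw^{-1/2-1/(2p)}$. Take $w$ so large that $8B\eta<1/2$.

The vectors $b$ of Lemma 5 need not depend continuously on $z$. A small dither is used to keep the time spent near discontinuities short. The parameters are chosen in the following order.

1. Tile $Z$ by cubes $Q$ of side $\Delta\le1/10$, with $1/\Delta$ an integer. Take $\Delta$ so small that changing each coordinate of $z$ by at most $3\Delta$ changes $g$ by at most $\eta$. Let $b_Q$ be the vector of Lemma 5 for the center of $Q$.
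2. Let $\Lambda$ bound $|\Gamma_0(u,b)|+\sup|g|$ for $u\in U$ and $|b|\le\max_Q|b_Q|+1$.
3. For $\delta\in(0,1/4)$, fixed below in terms of $\Lambda$ and $\eta$, define
$$b_\delta(s)=b_Q\min\{1,\operatorname{dist}(s,\partial Q)/(\delta\Delta)\}\quad\text{for }s\in Q,$$
and $b_\delta=0$ outside $Z$. This map is Lipschitz.
4. Choose $\tau=2\pi/\omega$ with $(\Lambda+2)\tau\le\delta\Delta$ and $\tau\le\tau_0(4\eta)$. One additional state generates $\theta(t)=\Delta(1-\cos\omega t)$. Put $s=z+\theta\,(1,\dots,1)$.
5. Apply Lemma 7 to each of the at most $Cw$ components of $b_\delta$, with input $s$, domain $Z$ and $L=\sqrt{2r}\,(\Lambda+2+\Delta\omega)$. Require the resulting estimate $\tilde b$ of $b_\delta(s)$ to have error at most $\min\{1/2,\eta/\operatorname{Lip}\Gamma_0\}$.

Close the loop by $x''=\Gamma_0(u,\tilde b)$, where $x\in\mathbb R^r$ and $z=(x,x')$. The total size is at most $Cw$.

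Fix $u\in\mathcal U$. Let $[0,t_1]\subset[0,T]$ be the maximal interval on which $z\in[-\frac32,\frac32]^{2r}$ and $|\tilde b-b_\delta(s)|\le1$. On this interval, each coordinate of $z$ has speed at most $\Lambda+2$. Hence $s$ is an $L$-Lipschitz path in $Z$ with $s(0)=0$, and the accuracy in item 5 holds.

Call a time *bad* if $s(t)$ is within $\delta\Delta$ of a cube face. At any other time, $b_\delta(s)=b_Q$ for a cube whose center is within $3\Delta$ of $z$ in each coordinate. Then $|x''-g(z,u)|\le3\eta$. At bad times, this defect is at most $\Lambda$.

On an interval $I\subset[0,t_1]$ of length at most $\tau$, each coordinate of $z$ moves by at most $\delta\Delta$. At bad times in $I$, the value $\cos\omega t$ therefore lies in one of at most $8r$ fixed intervals of length $4\delta$. These times have measure at most $C\sqrt\delta\,\tau$. Fix $\delta$ so that $C\Lambda\sqrt\delta\le\eta$. Then

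$$\int_I|x''-g(z,u)|\,dt\le4\eta\tau .$$

Lemma 4 gives $|z-\hat z|\le8B\eta<1/2$ on $[0,t_1]$. By Assumption 2, both conditions defining $t_1$ hold strictly, so $t_1=T$.

Finally, apply Lemma 7 to the $q$ components of $h$, with input $x$ and total accuracy $L_hB\eta$. The resulting output is affine in the states, and its error is at most $9L_hB\eta$. ∎

### B.6. Proof of Corollary 1

**Proof:** (a) Repeat the proof of Theorem 1 with the cube $\rho_wU$ and the force $\frac A4\rho_wf_R(u/\rho_w)$. Its Barron norm is still at most $A/2$, and its static approximation error is multiplied by $\rho_w$.

Thus, for each oscillator of width $w$, some continuous input with values in $\rho_wU$ produces an error greater than $\rho_w/2$ times the bound of Theorem 1. This strict inequality persists under small changes of the parameters. The admissible parameters form finitely many compact sets, so a finite set $K_w$ of such inputs serves for all admissible oscillators. The set $K=\{0\}\cup\bigcup_wK_w$ is compact because $\rho_w\to0$.

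(b) Fix $\eta<1/(8B)$ and put $\tau=\tau_0(2\eta)$. The filtered input $v=\mathcal F_\alpha u$ takes values in $U$, starts at zero, and is $\sqrt p\,\alpha$-Lipschitz. Since $K$ is equicontinuous, for large $\alpha$ one has

$$\sqrt rA\int_I|v-u|\,dt\le\eta\tau$$

for all $u\in K$ and all intervals $I$ of length at most $\tau$.

Let $x''$ be the estimate of $g(z,v)$ supplied by $r$ copies of Lemma 7, with total accuracy $\eta$. The continuation argument of B.5 and Lemma 4 give $|z-\hat z|\le4B\eta$ on $[0,T]$. The readout is treated as in B.5. The size is at most $C$, and $\eta$ is arbitrarily small. ∎
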